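# Physics-Informed Neural Networks: When Do Wide Sine Networks Have No Spurious Local Minima?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide networks and sinusoidal activations are recommended for Physics-Informed Neural Networks (PINNs), but width alone is known not to remove spurious local minima. We determine the linear constant-coefficient equations for which the two together do remove them. Consider a two-layer sine network with all weights trainable, and its residual loss on $N$ collocation points. If the symbol of the operator has no *sectorial* real zero, then for almost all data every local minimum has zero loss once the width is at least $N/2$. This covers the transport, wave, Helmholtz and heat equations, as well as ordinary regression. If the symbol has a sectorial zero, as for the Poisson equation, then almost all data have spurious local minima at every width. We find the exact width threshold for $N\ge 6d+2$ in dimension $d$, and the number of generic Dirichlet conditions needed to remove these minima. The main proof applies Ax's transcendence theorem to a family of local minima parameterized by the data.

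## 1 Introduction

Neural networks are now widely used as trial functions for differential equations. Given an equation $\mathcal D[u]=f$ in $d$ variables, a PINN [Raissi et al., 2017] fits a network $\hat u$ by minimizing the residual loss

$$\tfrac12\sum_{i}\big(\mathcal D[\hat u](x_i)-f(x_i)\big)^2,$$

usually with boundary terms added. Since training is a local search, one would like to know whether this loss has *spurious* local minima, meaning local minima that are not global.

Hosseini Dashtbayaz et al. [2024] studied the critical points of this loss for two-layer networks. They showed that a critical point is a global minimum if a feature matrix has full rank and the symbol of $\mathcal D$ is non-zero at every first-layer weight. They recommend a width of at least $N$, and attribute the success of sine activations to the local bijectivity of their derivatives.

The condition on the symbol holds for random weights, but local minima are not random weights. To see why this matters, write $\mathcal D[e^{\mathrm i w\cdot x}]=p(w)e^{\mathrm i w\cdot x}$. Then

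$$\mathcal D[a\sin(w\cdot x+b)]=\operatorname{Im}\big(ae^{\mathrm i b}\,p(w)\,e^{\mathrm i w\cdot x}\big).\tag{1}$$

A neuron with $p(w)=0$ solves the homogeneous equation and is invisible to the residual loss. If $p$ changes sign there, a small move of $w$ can activate the neuron with either sign. For the Laplacian, $p(w)=-|w|^2$, and only one sign is available.

We therefore ask: *for which operators does a wide sine PINN have no spurious local minima, with no rank or non-degeneracy assumption on the minimum?* Our results are the following. (1) For almost all data, a local minimum with positive loss has fewer than $N/2$ active neurons, whatever the width. (2) Whether width removes such minima is decided by a local condition at the real zeros of $p$, and we give the full classification. (3) The resulting width threshold is exact.

## 2 Related Works

### 2.1 Wide Neural Networks

Nguyen and Hein [2017] proved that suitably non-degenerate critical points of wide networks are global minima. Without non-degeneracy, width $N$ excludes spurious valleys and basins [Venturi et al., 2018; Li et al., 2018]. It does not exclude spurious local minima, because splitting a neuron can carry a local minimum into every wider network [Fukumizu and Amari, 2000; Petzka and Sminchisescu, 2018; Ding et al., 2026].

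Ding et al. [2019] constructed such minima for most smooth activations, including sine, with special labels. For the sigmoid they obtained a positive measure of labels. They left open whether randomly perturbed labels remove the minima in some setting. Positive results exist for special models such as quadratic activations [Soltanolkotabi et al., 2017]. Our result appears to be new even when $\mathcal D$ is the identity.

### 2.2 Periodic Activation Functions

Sitzmann et al. [2020] popularized sine networks and used them for wave and Helmholtz problems. For a related model, the sinusoidal decomposition of Toeplitz covariances, Busbib and Wiesel [2025] obtain a benign landscape by counting double zeros of a trigonometric polynomial. Such a count is unavailable for scattered points, and we use the theorem of Ax [1971] instead.

Améndola and Rodriguez [2026], extending work of Wang, compare two bounds on a transcendence degree to show that Gaussian mixtures have finitely many critical points. We make the same kind of comparison over an open set of data, and draw our conclusions from the case of equality.

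### 2.3 Physics-Informed Neural Networks

Rowan and Murphy-Blanchard [2026] searched numerically for bad local minima of PINNs and found none in their examples. Esteve-Yagüe et al. [2026] give range conditions under which stationarity implies zero residual.

The closest work is Hosseini Dashtbayaz et al. [2024]. Their width-$N$ theorem assumes a non-singular Hessian in the output layer. For their operators the residual loss does not depend on the output bias, and the block of the output weights has rank at most $N$. Degenerate critical points must therefore be treated directly.

## 3 Local Minima of the Residual Loss

We state the results here and prove them in the Appendix.

### 3.1 Notation and Setup

The network has width $m$ and parameters $\mathcal W=(\beta,(a_j,w_j,b_j)_{j\le m})$:

$$\hat u(x)=\beta+\sum_{j=1}^m a_j\sin(w_j\cdot x+b_j),\qquad x\in\mathbb R^d .$$

Cosine gives the same model after a shift of the biases.

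The data are points $\mathbf x=(x_1,\dots,x_N)$ and values $y\in\mathbb R^N$. "Almost all data" refers to Lebesgue measure on $\mathbb R^{Nd}\times\mathbb R^N$. Sample $i$ carries a non-zero linear differential operator $\mathcal D_i$ with constant real coefficients and symbol $p_i$. We put

$$F_i=\mathcal D_i[\hat u](x_i),\qquad r=F-y,\qquad \phi(\mathcal W)=\tfrac12\|r\|^2 .$$

In the *standard loss*, the first $N_r\ge2$ samples carry one operator $\mathcal D$ with symbol $p$. The remaining $N_b\ge0$ samples are Dirichlet conditions and carry the identity. The residual loss is the case $N_b=0$.

We write $\langle u,v\rangle=\sum u_iv_i$, without conjugation, and $\circ$ for the element-wise product. Let $\epsilon=1$ if some $p_i(0)\neq0$, so that $\beta$ affects the loss, and let $\epsilon=0$ otherwise.

### 3.2 Residual Loss of a Two-layer Sine PINN

Define

$$E(w)=\big(p_i(w)e^{\mathrm i w\cdot x_i}\big)_{i},\qquad h(w)=\langle r,E(w)\rangle,\qquad \tau_j=e^{\mathrm i b_j},\qquad c_j=a_j\tau_j .$$

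Write $E_j=E(w_j)$ and $\tau_jE_j=B_j+\mathrm iA_j$ with real vectors $A_j,B_j$. By Eq. 1,

$$F=\beta E(0)+\sum_j\operatorname{Im}(c_jE_j)=\beta E(0)+\sum_j a_jA_j .\tag{2}$$

Call neuron $j$ *simple* if $\nabla h(w_j)\ne0$, and *double* otherwise.

**Lemma 1.** *Let the points be distinct, and let $\mathcal W$ be a local minimum with positive loss.*

1. *We have $h(0)=0$. For every $j$, we have $a_j\ne0$, $h(w_j)=0$ and $\operatorname{Im}(\tau_j\nabla h(w_j))=0$.*
2. *The vectors $B_j$ of the simple neurons are linearly independent modulo*
$$\mathcal A=\operatorname{span}\{E(0);\ A_j\text{ for all }j;\ B_j\text{ for double }j\}.$$

Lemma 1 limits the number of simple neurons. The difficulty lies with double neurons, whose number it does not bound.

### 3.3 Local Minima of Wide PINNs

Call neuron $j$ *active* if $r_ip_i(w_j)\neq0$ for some $i$. Our first theorem holds for arbitrary operators $\mathcal D_i$.

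**Theorem 1.** *For almost all data and every width, each local minimum with positive loss has at most $(N-1-\epsilon)/2$ active neurons.*

All further neurons must sit at zeros of the symbol. The next definition identifies the zeros that can hold them.

**Definition 1 (Sectorial zero).** Let $Z=\{w\in\mathbb R^d:p(w)=0\}$. A point $w_0\in Z$ is *sectorial* if there is $\gamma\in\mathbb C$ such that

$$\operatorname{Im}(\gamma\,p(w))\ge|p(w)|\quad\text{for all real $w$ near $w_0$.}$$

Let $S$ be the set of sectorial zeros, and let $\nu\in\{0,1,\dots,\infty\}$ be the cardinality of $S\cup(Z\cap\{0\})$.

Near a sectorial zero, the values of $p$ lie in a sector of angle less than $\pi$. For a real symbol, this means that $p$ does not change sign there.

**Theorem 2.** *Consider the standard loss.*

1. *Suppose that $S=\emptyset$ or $N_b>\nu$. For almost all data and every $m\ge(N-\epsilon)/2$, zero loss is attained and every local minimum has zero loss.*
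2. *Suppose that $S\ne\emptyset$ and $N_b\le\nu$. For every $m\ge N$, spurious local minima exist on a non-empty open set of data. If $N_b=0$, they exist for almost all data and every $m\ge1$.*

For the residual loss, the width in part 1 cannot be lowered once $N\geq 6d+2$.

**Theorem 3.** *Let $N_b=0$ and $3d\le m<(N-\epsilon)/2$. For every $\mathcal D$, spurious local minima exist on a non-empty open set of data.*

**Remark 1.** For the residual loss, Theorem 2 applies with probability one when the points are sampled independently from a density and the values $f(x_i)$ receive arbitrarily small Gaussian noise. Some genericity is necessary, by the examples of Ding et al. [2019]. When $N_b>0$, the Dirichlet points must also be generic in $\mathbb R^d$, as they are after a small random displacement. We make no claim for points confined to a prescribed boundary or grid.

## 4 On the Choice of Activation Function

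The shifts of sine span a two-dimensional space, which makes Eq. 2 linear in the complex coefficient $c_j$. A double neuron then satisfies $d$ more equations than stationarity requires, and the proof of Theorem 1 shows that generic data do not allow an active neuron to satisfy them. Bijectivity plays no role, and the weights may be arbitrarily large.

For comparison, the neuron-splitting construction of Fukumizu and Amari [2000] and Ding et al. [2019] adapts readily to other activations in PINNs.

**Proposition 1.** *Let $\mathcal D$ be homogeneous of order $k\ge1$, with $N_b=0$ and $N\ge\binom{d+3}{2}$. With Softplus or Tanh in place of sine, a non-empty open set of data has spurious local minima at every width $m\geq N$.*

Softplus meets the bijectivity criterion of Hosseini Dashtbayaz et al. [2024] for first-order equations. That criterion therefore does not exclude spurious local minima.

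## 5 Examples

### 5.1 Transport, Wave and Helmholtz Equations

The linear benchmarks of Hosseini Dashtbayaz et al. [2024] use $\partial_t+30\partial_x$, $\partial_t^2-\partial_x^2$ and $\Delta+1$. Their symbols are $\mathrm i(\omega+30\xi)$, $\xi^2-\omega^2$ and $1-|w|^2$. Each is a constant multiple of a real polynomial that changes sign near every zero. Hence $S=\emptyset$, and width $N/2$ suffices.

### 5.2 Heat Equation

The symbol $\mathrm i\omega+|\xi|^2$ vanishes only at the origin. It takes the opposite values $\pm\mathrm i\omega$ nearby, so again $S=\emptyset$.

### 5.3 Poisson and Higher-order Equations

For $\Delta$ and $\Delta^2$ we have $S=\{0\}$ and $\nu=1$. The residual loss has spurious local minima at every width for almost all data. One Dirichlet condition does not eliminate them, while two generic ones do.

For $d^k/dx^k$ with $k\ge1$, the origin is sectorial exactly when $k$ is even. For $(\Delta+1)^2$ with $d\ge2$, the whole unit sphere is sectorial, and no number of Dirichlet conditions suffices.

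## 6 Conclusion

For generic data, the real zeros of the symbol decide whether width removes the spurious local minima of a two-layer sine PINN. When it does, one neuron for every two samples is enough. These results concern the sampled loss, and do not give convergence of an optimizer or accuracy between the samples. Prescribed boundaries, deeper networks and non-linear equations remain open.

## A Preliminary Lemmas

We use the standard fact that functions $q_i(w)e^{\mathrm i w\cdot x_i}$, with non-zero polynomials $q_i$ and distinct $x_i$, are linearly independent.

**Proof of Lemma 1.** Parameters close enough to $\mathcal W$ that give the same $F$ are again a local minimum, with the same $r$ and $h$.

If $a_j=0$, we can move $(w_j,b_j)$ without changing $F$. Stationarity in $a_j$ then gives $\operatorname{Im}(e^{\mathrm i b}h(w))=0$ on an open set. So $h\equiv0$ and $r=0$, a contradiction. Thus $c_j$ is a local coordinate replacing $(a_j,b_j)$. Stationarity in $\beta$, $c_j$ and $w_j$ gives part 1.

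Suppose $\sum_{j\text{ simple}}\lambda_jB_j\in\mathcal A$ with real $\lambda_j$. Then there is a relation

$$\beta'E(0)+\sum_j\operatorname{Im}(\gamma_jE_j)=0$$

in which $\operatorname{Im}(\gamma_j/\tau_j)=\lambda_j$ for simple $j$. Moving $(\beta,c)$ in the direction $(\beta',\gamma)$ preserves $F$. Stationarity in $w_j$ along this line gives $\operatorname{Im}(\gamma_j\nabla h(w_j))=0$. For simple $j$, the vector $\tau_j\nabla h(w_j)$ is real and non-zero, so $\lambda_j=0$. ∎

**Lemma 2.**

1. *If the differences $x_i-x_l$ ($i\ne l$) are distinct and $2m+\epsilon\ge N$, then zero loss is attained.*
2. *Let $N_b=0$ in the standard loss, and let the first coordinates of the $x_i$ be linearly independent over $\mathbb Q$. Then the vectors $(e^{\mathrm i w\cdot x_i})_i$ with $p(w)\ne0$ are dense in the $N$-torus, and $\inf\phi=0$ for every $m\ge1$.*

*Proof.* For independent vectors $\alpha,\alpha'$ and any $v,v'$,

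$$\langle\alpha,v\rangle\langle\alpha',v'\rangle-\langle\alpha',v\rangle\langle\alpha,v'\rangle=\sum_{i\ne l}(\alpha_i\alpha'_l-\alpha'_i\alpha_l)\,v_iv'_l,\tag{3}$$

and some coefficient on the right is non-zero. With $v=E(w)$ and $v'=\overline{E(w)}$, this is a non-zero function of $w$.

Take $\alpha,\alpha'$ orthogonal to a given subspace of $\mathbb R^N$ of codimension at least two. Then some pair $\operatorname{Re}E(w),\operatorname{Im}E(w)$ raises the dimension of that subspace by two. A hyperplane can also be enlarged, since $\langle\alpha,E(w)\rangle\not\equiv0$. Starting from the span of $E(0)$ proves part 1.

The density in part 2 follows from Kronecker's theorem, since $Z$ is nowhere dense. Every $y$ has the form $(a\sin\vartheta_i)_i$, so one neuron approximates it. ∎

## B Proof of Theorem 1

### B.1 An Analytic Family of Local Minima

We use the o-minimal structure $\mathbb R_{\rm an}$, whose sets are defined by first-order formulas in polynomials and analytic functions restricted to compact boxes. In this structure, a definable set of positive measure has interior, a definable surjection has a definable section, and a definable map on an open set is analytic on a dense open subset [van den Dries and Miller, 1996].

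Fix $m$, and suppose that local minima with positive loss exist on a non-null set of data. For Theorem 1 we consider only minima that violate the stated bound, which is a definable condition.

For an integer $R$, consider the triples $(\mathbf x,y,\mathcal W)$ of norm at most $R$ in which $\mathcal W$ is such a minimum and minimizes $\phi$ on the ball of radius $1/R$ around itself. These triples form a definable set. For some $R$, its projection to the data has positive measure. We obtain an open ball $U$ of data and an analytic family $\mathcal W(\mathbf x,y)$ of such minima, all with radius $1/R$.

Shrink $U$ so that the points are distinct and each of $r_i$, $p_i(w_j)$ and $\nabla h(w_j)$ vanishes either everywhere or nowhere. Let $I=\{i:r_i\ne0\}$ and $n=|I|\ge1$.

**Lemma 3.** *Each $\mathcal W(\mathbf x,y)$ is a local minimum of $\phi_I=\frac12\sum_{i\in I}(F_i-y_i)^2$.*

*Proof.* Let $v(\mathbf x,y)$ be the loss along the family. Stationarity gives $\partial v/\partial y_i=-r_i$, so $v$ does not depend on $y_i$ for $i\notin I$.

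Given $\mathcal W'$ near $\mathcal W(\mathbf x,y)$, set $y'_i=y_i$ for $i\in I$ and $y'_i=F_i(\mathcal W')$ otherwise. Then $y'$ is near $y$, so $\mathcal W'$ is within $1/R$ of $\mathcal W(\mathbf x,y')$. The loss of $\mathcal W'$ on the data $(\mathbf x,y')$ equals $\phi_I(\mathcal W')$. Hence

$$\phi_I(\mathcal W')\ge v(\mathbf x,y')=v(\mathbf x,y)=\phi_I(\mathcal W(\mathbf x,y)).\qquad∎$$

From here through Appendix C.1, all vectors are restricted to the indices in $I$, and Lemma 1 is applied to $\phi_I$. The function $h$ is unchanged.

Let $\mathcal K$ be the fraction field of the complex-valued real-analytic functions on $U$. We take spans and dimensions over $\mathcal K$. These dimensions agree with the pointwise ones on a dense open subset of $U$.

**Lemma 4.** *Let a field $\mathbb C\subset K\subset\mathcal K$ contain analytic functions $\xi_1,\dots,\xi_t$ that are $\mathbb Q$-linearly independent modulo constants, together with their exponentials. If the differentials of the elements of $K$ span a space of dimension $\rho$, then $\operatorname{trdeg}_{\mathbb C}K\ge t+\rho$.*

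*Proof.* Ax [1971, Corollary 1] proves that $\mathbb Q$-linearly independent power series $\xi_1,\dots,\xi_t$ without constant term satisfy

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\xi,e^\xi)\ge t+\rho_0,$$

where $\rho_0$ is the rank of their Jacobian. This applies to $L=\mathbb C(\xi,e^\xi)$ after subtracting the values at a base point.

The differentials of $L$ span a space of dimension $\rho_0$. Together with the differentials of a transcendence basis of $K/L$, they span those of $K$. So $\operatorname{trdeg}_LK\ge\rho-\rho_0$. ∎

### B.2 Counting Transcendence Degrees

Let $T$ be the set of simple neurons. Put $\Pi_j=\operatorname{span}\{E_j,\bar E_j\}=\operatorname{span}\{A_j,B_j\}$, and let $\Pi$ be the sum of the $\Pi_j$ over the double neurons. Choose a minimal set $T'$ of double neurons whose spaces sum to $\Pi$. In any ordering of $T'$, each space enlarges the sum of the preceding ones. Therefore

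$$\dim\Pi\ge|T'|,\quad\text{with equality only if $\dim\Pi_j=1$ for all $j\in T'$.}\tag{4}$$

Define

$$V=\operatorname{span}\{E(0)\}+\sum_{j\in T\cup T'}\Pi_j,\qquad M=\operatorname{span}\{B_j:j\in T\}+\Pi .$$

By Lemma 1 and Eq. 2,

$$r\perp V,\qquad F\in\mathcal A,\qquad \dim V=\dim\mathcal A+|T|,\qquad \dim M=|T|+\dim\Pi .$$

Fix any constant $w_*\in\mathbb R^d$, to be used in Appendix C. For $i\in I$ and $j\in T\cup T'$, put $z_{ij}=e^{\mathrm i w_j\cdot x_i}$ and $\zeta_i=e^{\mathrm i w_*\cdot x_i}$. Let $t$ be the dimension over $\mathbb Q$ of the span of their exponents modulo constants. Consider the following tower of fields, where adjoining a vector means adjoining its coordinates.

| Field | Bound on the added transcendence degree |
|---|---|
| $K_0=\mathbb C(z_{ij},\zeta_i)$ | $t$ |
| $K_1=K_0(w_j:j\in T\cup T')$ | $d(\lvert T\rvert+\lvert T'\rvert)$ |
| $K_2=K_1(r)$ | $n-\dim V$ |
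| $K_3=K_2(\tau_j:j\in T)$ | $\lvert T\rvert$ |
| $K_4=K_3(x_i:i\in I)$ | $d(n-\dim M)$ |
| $K_5=K_4(F)$ | $\dim\mathcal A$ |

The first bound holds because rational relations among exponents give multiplicative relations among exponentials. The bounds for $K_1$ and $K_3$ count generators. The entries of $E_j$ and $\bar E_j$ are $p_i(w_j)z_{ij}$ and $p_i(-w_j)/z_{ij}$. Thus $V$ is defined over $K_1$ and $\mathcal A$ over $K_3$, which gives the bounds for $K_2$ and $K_5$.

For $K_4$, observe that

$$\nabla h(w_j)=\mathrm i\sum_i r_i(E_j)_i\,x_i+\sum_i r_i z_{ij}\nabla p_i(w_j).$$

The last sum and its conjugate have entries in $K_2$. Let $x^\alpha=(x_i^\alpha)_{i\in I}$ be the vector of $\alpha$-th coordinates. We have $\operatorname{Im}(\tau_j\nabla h(w_j))=0$ for $j\in T$ and $\nabla h(w_j)=0$ for $j\in T'$. These equations and their conjugates give

$$\langle r\circ v,\,x^\alpha\rangle\in K_3\quad\text{for }\alpha\le d\text{ and }v\in\{B_j\}_{j\in T}\cup\{E_j,\bar E_j\}_{j\in T'} .\tag{5}$$

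Since no $r_i$ vanishes, this is a linear system over $K_3$ of rank $d\dim M$. The bound for $K_4$ follows.

Adding the six bounds yields

$$\operatorname{trdeg}_{\mathbb C}K_5\le t+n(d+1)-d\,(\dim\Pi-|T'|).$$

On the other hand, $K_5$ contains all the exponents. It also contains the $n(d+1)$ coordinates of $U$ given by $x_i$ and $y_i=F_i-r_i$ for $i\in I$. Lemma 4 gives $\operatorname{trdeg}_{\mathbb C}K_5\ge t+\rho$ with $\rho\ge n(d+1)$. Comparing with Eq. 4, we conclude that

$$\text{every bound in the table is attained},\qquad \dim\Pi=|T'|,\qquad \rho=n(d+1).\tag{6}$$

### B.3 Double Neurons Are Inactive

Suppose that $j\in T'$. By Eq. 6, the coordinates of $w_j$ are algebraically independent over $K_0$. In particular, $p_i(w_j)\ne0$ for all $i\in I$, and $K_0\cap\mathbb C(w_j)=\mathbb C$.

Relabel so that $1\in I$. Put $q_i=p_i/p_1$, and let $\bar q_i$ be the rational function with conjugate coefficients. By Eqs. 4 and 6, $\Pi_j$ is a line, so each $q_i(w_j)z_{ij}/z_{1j}$ is real. Hence

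$$(z_{ij}/z_{1j})^2=\bar q_i(w_j)/q_i(w_j)\in K_0\cap\mathbb C(w_j)=\mathbb C .$$

It follows that $\kappa_i=w_j\cdot(x_i-x_1)$ is constant on $U$. It also follows that $\bar q_i/q_i$ is a constant rational function, so $\nabla q_i/q_i$ is real at real points.

The function $h(w)/(p_1(w)e^{\mathrm i w\cdot x_1})$ vanishes at $w_j$ together with its gradient. Let $s_i=r_iq_i(w_j)z_{ij}/z_{1j}$, which is real and non-zero. The value and the imaginary part of the gradient give

$$\sum_i s_i=0,\qquad \sum_i s_i(x_i-x_1)=0 .$$

So the points indexed by $I$ are affinely dependent throughout $U$, which forces $n\ge d+2$.

Choose $d+1$ indices $i\ne1$. The square matrix with rows $(x_i-x_1,\kappa_i)$ annihilates $(w_j,-1)$, so its determinant vanishes on $U$. The cofactors of its last column are linearly independent polynomials in $\mathbf x$. Hence these $\kappa_i$ are zero, and so $w_j=0$. This contradicts the algebraic independence of its coordinates.

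Therefore $T'=\emptyset$ and $\Pi=0$. Simple neurons have $B_j\neq0$, so the active neurons are exactly those in $T$.

### B.4 Active Neurons Are Independent

Let $j\in T$, and suppose that $A_j$ lies in $\mathcal A_j=\operatorname{span}\{E(0),A_l:l\in T\setminus\{j\}\}$. This space is defined over $K'=K_2(\tau_l:l\in T\setminus\{j\})$. Every linear form $\lambda$ over $K'$ that vanishes on it then satisfies

$$\tau_j^2\lambda(E_j)=\lambda(\bar E_j).$$

By Eq. 6, $\tau_j$ is transcendental over $K'$, so both sides vanish. Thus $B_j\in\mathcal A_j\subset\mathcal A$, contradicting Lemma 1.

Let $\epsilon_I=\dim\operatorname{span}\{E(0)\}$. We have shown that $\dim\mathcal A=|T|+\epsilon_I$. Since $0\ne r\perp V$,

$$\dim V=2|T|+\epsilon_I\le n-1 .\tag{7}$$

If $\epsilon_I<\epsilon$, then $n<N$. In all cases $2|T|+\epsilon\le N-1$, so the family cannot violate the stated bound. Taking the union of the null sets over $m$ proves Theorem 1. ∎

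## C Proof of Theorem 2

Let $\mathcal H$ be the real span of the functions $\sin(w\cdot x+b)$ with $w\in S\cup(Z\cap\{0\})$. Since $p(-w)=\overline{p(w)}$, we have $S=-S$, and so $\dim\mathcal H=\nu$.

### C.1 Absence of Spurious Minima

Zero loss is attained by Lemma 2. Suppose that local minima with positive loss exist on a non-null set, and take the family of Appendix B. Since $2m+\epsilon\ge N$, some neuron is inactive. Hence $I$ contains no Dirichlet index, and every inactive neuron has $w_j\in Z$. Moreover,

$$h=p\,\hat r,\qquad\text{where }\hat r(w)=\sum_{i\in I}r_ie^{\mathrm i w\cdot x_i}.$$

**Step 1: for each fixed $w_*\in Z$, $\hat r(w_*)$ is not identically zero on $U$.** Use this $w_*$ in the tower of fields. Consider a rational relation among the exponents, of the form

$$\sum_i v_i\cdot x_i=\text{constant},\qquad v_i=\sum_{j\in T}\mu_{ij}w_j+\mu_iw_*,\qquad \mu_{ij},\mu_i\in\mathbb Q .$$

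The bound for $K_4$ is attained, so this equation cannot raise the rank of the system in Eq. 5. For each coordinate $\alpha$, there are therefore $\lambda_j\in K_3$ with

$$(v_i^\alpha/r_i)_i=\sum_{j\in T}\lambda_j(\tau_jE_j+\tau_j^{-1}\bar E_j).$$

The left side has entries in $K_2$. So do the vectors $E_j,\bar E_j$, which are linearly independent by Eq. 7. Thus $\lambda_j\tau_j$ and $\lambda_j/\tau_j$ lie in $K_2$. As $\tau_j$ is transcendental over $K_2$, we get $\lambda_j=0$. Then every $v_i$ vanishes, and the algebraic independence of the $w_j$ gives $\mu_{ij}=0$.

Consequently $t=n|T|+t_*$, where $t_*$ is the rational rank of the $w_*\cdot x_i$ modulo constants. We have $\operatorname{trdeg}K_0=t$ and $\operatorname{trdeg}\mathbb C(\zeta)\le t_*$. So the $z_{ij}$ are algebraically independent over $\mathbb C(\zeta)$.

The span of $E(0)$ and $\zeta$ has dimension $\epsilon_I+1$. Indeed, if $E(0)=p(0)\mathbf 1\ne0$, then $w_*\ne0$ and $n\ge2$ by Eq. 7.

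Now add the pairs $(z_{ij})_i,(z_{ij}^{-1})_i$ to this span, one $j\in T$ at a time. By Eq. 7, the codimension before each addition is at least two. Apply Eq. 3 to two independent annihilators defined over the field generated so far. The result is a non-zero Laurent polynomial in the new variables $z_{ij}$, so each pair adds two dimensions.

Hence $\zeta\notin V$. The bound for $K_2$ is attained, so $r$ satisfies no linear equation over $K_1$ beyond $r\perp V$. Therefore $\hat r(w_*)=\langle r,\zeta\rangle\not\equiv0$.

**Step 2: inactive neurons lie in the closure of $S$.** Let $Z_0$ be a countable dense subset of $Z$. By Step 1, at almost every point of $U$ the function $\hat r$ has no zero in $Z_0$. Fix such data and an inactive neuron $j$.

Moving $w_j$ to a sufficiently close $w_*\in Z_0$ leaves $F$ unchanged, so we still have a local minimum of $\phi_I$. Varying only this neuron gives, for some $\delta>0$,

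$$\operatorname{Im}\big(c\,\hat r(w)p(w)\big)+O(|p(w)|^2)\ge0\qquad\text{for }|c-c_j|\le\delta\text{ and $w$ near $w_*$}.$$

Minimize the first term over $c$. By continuity of $\hat r$ and $p(w_*)=0$, for $w$ close enough to $w_*$ we obtain

$$\operatorname{Im}\big(c_j\hat r(w_*)\,p(w)\big)\ge\tfrac\delta2|\hat r(w_*)|\,|p(w)| .$$

So $w_*\in S$, and $w_j\in\bar S$. If $S=\emptyset$, this is the required contradiction.

**Step 3: the case $N_b>\nu$.** Now $S$ is finite. By Step 2 and continuity, inactive neurons have $w_j\in S$ throughout $U$. Write $\hat u=u_1+u_2$, where $u_1$ consists of the active neurons, together with $\beta$ if $p(0)\ne0$. Then $u_2\in\mathcal H$.

The parameters $w_j,\tau_j$ of $u_1$ lie in $K_5$. So do its linear coefficients, which are the coordinates of $F$ in the basis of $\mathcal A$ from Appendix B.4. Since $\rho=n(d+1)$, their differentials are combinations of $dx_i$ and $dy_i$ with $i\in I$. Thus $u_1$ does not depend on the Dirichlet values.

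Vary those $N_b$ values with all other data fixed. They fill an open set and are interpolated exactly by $u_1+u_2$. But the values of functions in $u_1+\mathcal H$ form an affine space of dimension at most $\nu<N_b$, a contradiction. ∎

### C.2 Existence of Spurious Minima

Since $N_b\le\nu$, we can choose $N_b$ linearly independent functions among the generators of $\mathcal H$. By analyticity, their evaluation matrix is invertible for almost all Dirichlet points. Choose $w_1,\dots,w_m\in S$, with repetitions allowed, so that these frequencies generate the chosen functions, using $\beta$ for the constants if $p(0)=0$. When $N_b=0$, any choice in $S$ and any $m\ge1$ will do.

If $p(0)\ne0$, choose $\beta$ so that $p(0)\beta$ is the mean of $y_1,\dots,y_{N_r}$. Otherwise leave $\beta$ free. The collocation residuals are $r_i=p(0)\beta-y_i$, and $p(0)\sum_{i\le N_r}r_i=0$.

Let $\hat r(w)=\sum_{i\le N_r}r_ie^{\mathrm i w\cdot x_i}$. For almost all collocation data, every $\hat r(w_j)$ is non-zero. When $p(0)\ne0$, this uses $w_j\ne0$ and $N_r\ge2$.

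Let $\gamma_j$ be the constant of Definition 1 at $w_j$, and take any $c_j$ with $|c_j\hat r(w_j)-\gamma_j|<1$. At nearby parameters, convexity of the square shows that the collocation part of the loss changes by at least

$$\sum_j\operatorname{Im}\big(c'_j\hat r(w'_j)\,p(w'_j)\big)\ge0 .$$

Set the Dirichlet values equal to $\hat u(x_i)$. We obtain a local minimum with positive loss.

The conditions above are open, and the Dirichlet values depend on the free linear coefficients through a surjective affine map. So the data obtained contain an open set. When $N_b=0$, they include almost all data. By Lemma 2, after restricting to generic points, these minima are not global. ∎

## D Proof of Theorem 3

We first allow arbitrary numbers $z_{ij}$ of modulus one, and consider the model

$$G_i(\beta,c,\omega)=\epsilon\beta+\operatorname{Re}\sum_j c_jz_{ij}e^{\mathrm i\omega_j\cdot x_i}$$

near $\beta=0$, $c_j=1$, $\omega_j=0$. We omit $\beta$ if $\epsilon=0$.

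Put $\ell=3d$. Let $x_1,\dots,x_\ell$ list each standard basis vector three times, and let the other points be zero. For $i\le\ell$, set $z_{ij}=-1$ if $i=j$ and $z_{ij}=1$ otherwise. Choose

$$z_{\ell+1,j}=\bar z_{\ell+2,j}\quad\text{with real part }\frac1\ell\sum_{i\le\ell}z_{ij}.$$

Let $J$ be the Jacobian of $G$ in $(\beta,c)$. Its first $\ell$ rows are independent, because $\mathbf 1\mathbf 1^\top-2\,\mathrm{Id}$ is invertible for $\ell\ge3$. Row $\ell+1$ is independent of them, because $z_{\ell+1,1}$ is not real. The possible rows span $\mathbb R^{2m+\epsilon}$ and $N\ge2m+\epsilon+1$, so we can choose the remaining phases to give $J$ full column rank.

Let $r$ have $\ell$ entries $-1$, then two entries $\ell/2$, then zeros. By construction $J^\top r=0$, and $\partial G/\partial\omega=0$. The base point is therefore critical for $\frac12\|G-y\|^2$ when $y=G-\delta r$.

The Hessian has $(\beta,c)$-block $J^\top J\succ0$ and mixed block $O(\delta)$. Its $\omega$-block is block diagonal, with blocks

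$$\delta\sum_{i\le\ell}z_{ij}x_ix_i^\top\succeq\delta\,\mathrm{Id}.$$

The Schur complement is $J^\top J-O(\delta)$, so the Hessian is positive definite for small $\delta>0$. By the implicit function theorem, this local minimum with positive loss persists under small changes of $(\mathbf x,z,y)$.

Perturb the points so that their first coordinates are rationally independent. Lemma 2 gives frequencies $w_j^0$ with $p(w_j^0)\ne0$ and $e^{\mathrm i w_j^0\cdot x_i}$ arbitrarily close to $z_{ij}$. Use the local coordinates $\omega_j=w_j-w_j^0$ and $c_j=-\mathrm i a_je^{\mathrm i b_j}p(w_j)$, and rescale $\beta$. Then $F$ is exactly the perturbed model, so $\phi$ has a local minimum with positive loss.

By Lemma 2, some other parameter has lower loss. Both properties persist for nearby data. ∎

## E Proof of Proposition 1

Write $\mathcal D=P(\partial)$, and let $\psi$ be the $k$-th derivative of the activation. It is meromorphic with infinitely many poles. A neuron contributes $\alpha\Phi(w,b)$ to $F$, where $\alpha=aP(w)$ and $\Phi_i=\psi(w\cdot x_i+b)$. Fix $w_0$ with $P(w_0)\ne0$.

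The $\binom{d+3}2$ derivatives of $\psi(w\cdot x+b)$ of order at most two in $(w,b)$, taken at $(w_0,0)$, are linearly independent functions of $x$. Indeed, a relation has the form $q_0\psi+q_1(x)\psi'+q_2(x)\psi''=0$ with polynomial coefficients. Comparing pole orders makes $q_2$ vanish on infinitely many complex hyperplanes, so $q_2=0$. In the same way $q_1=0$, and then $q_0=0$.

For almost all $\mathbf x$, we can therefore choose $r$ so that $g=\langle r,\Phi\rangle$ has value zero, gradient zero and Hessian $\mathrm{Id}$ at $(w_0,0)$. Take $y=\Phi(w_0,0)-r$. The one-neuron loss has a critical point at $(\alpha,w,b)=(1,w_0,0)$. Its Hessian is $J^\top J+\operatorname{diag}(0,\mathrm{Id})$, where $J$ is the Jacobian of $\alpha\Phi$. This is positive definite because $\Phi\ne0$.

For nearby data the critical point persists, with $\alpha>0$ and $r\ne0$. The corresponding $g$ satisfies $g=0$, $\nabla g=0$ and $\nabla^2g\succ0$ there. Split the neuron into $m$ equal copies. At nearby parameters the loss changes by at least $\sum_j\alpha_jg(w_j,b_j)\ge0$, so this is a local minimum with positive loss.

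Finally, the functions $\Phi_i$ have distinct polar hyperplanes in $(w,b)$, so they are linearly independent. The vectors $\Phi(w,b)$ with $P(w)\neq0$ therefore span $\mathbb R^N$, and zero loss is attained when $m\ge N$. ∎
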